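# Regularity of Beckmann's Transport Map for Almost Every Target

Claude

*Autonomous unpublished manuscript*

**Abstract.** The flux that solves Beckmann's quadratic problem generates a transport map between two positive densities on a bounded domain in $\mathbb R^d$, $d\ge2$. For densities of Hölder class $C^s$, $s>1$, this map is known to be of class $C^s$, like its velocity field. In this article we show that it is almost always smoother in the interior. For almost every target density, in the sense of prevalence, the interior Hölder exponent of the map is at least $s+\frac1{s+2}$, with equality whenever $s<d-1$. Its interior Sobolev exponent is exactly $s+\frac12$ in every dimension. Half a derivative is also gained for almost every prompt of a nondegenerate conditional transport problem. In contrast, there is no gain for a Baire generic target, and for almost every target there is no Hölder gain up to the boundary. The proofs exploit that the map averages the densities along flux lines.

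## 1. Introduction

The smoothness of a transport map governs the rates at which neural networks can approximate it [2]. Between densities of class $C^s$ one can in general hope for a map of class $C^{s+1}$ at best. This is attained by the Brenier map on uniformly convex domains [4] and by the fixed point construction of Dacorogna and Moser [9].

Beckmann's problem offers a simpler construction, which requires only one linear equation. The flux $\mathbf w$ of least $L^2$ norm from the source $\rho_\nu$ to the target $\rho_\mu$ is the gradient of a solution to Poisson's equation. Dividing it by the interpolated density gives a velocity field, whose time one map $\Phi$ is a transport map. This is also the flow method of Moser [14, 9]. Gottschalk and Riedlinger [12] show that $\mathbf w\in C^{s+1}$ and $\Phi\in C^s$, and they study the dependence on a prompt. The derivative gained from the Schauder estimates is lost in the division. The recent variant of the flow method on $\mathbb R^d$ by Chaintron and Picco likewise comes with estimates of the same order as the data, see [6, Remark 1.3].

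These results estimate the map by its velocity field. In this work we ask how smooth the map really is for a typical target. Fix any positive source of class $C^s$, with $s>1$ not an integer. We prove that for almost every target of class $C^s$, on every ball inside the domain,

$$
s+\frac1{s+2}\;\le\;\text{Hölder exponent of }\Phi\;\le\; s+\frac1{\min\{s+2,\,d+1\}},
\qquad
\text{Sobolev exponent of }\Phi=s+\frac12 .
$$

The Hölder exponent is thus exactly $s+\frac1{s+2}$ if $s<d-1$, the usual situation for high dimensional data. For $s>d-1$ we obtain only the two bounds. "Almost every" refers to prevalence [7, 13], the translation invariant extension of "Lebesgue almost every" to function spaces. We also show that there is no gain for a residual set of targets, and that the Hölder gain does not extend to the boundary. So the global estimate of [12] is sharp, but in the interior it is sharp only on a null set. The full statement is Theorem 5.3.

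The reason for the gain is that $\Phi$ moves each point along a flux line, by an amount that depends on integrals of the densities along this line. An oscillation of frequency $\lambda$ cancels in these integrals unless the line follows its wave fronts. Flux lines are curves of class $C^{s+2}$, so they follow their Taylor polynomials to precision $1/\lambda$ over a length $\lambda^{-1/(s+2)}$. In high dimension there are so many flux lines that some of them must follow a wave front over this length. The main work is to show that, for almost every target, no flux line accumulates substantially more.

The gain of half a derivative is a relative of the velocity averaging lemma [11], with the prompt in the role of the velocity. Regularization by averaging along curves was developed by Catellier and Gubinelli [5], and in terms of prevalence by Galeati and Gubinelli [10]. There a function is averaged along the translates of a path of Hölder class $C^\delta$, $\delta<1$, and gains up to $1/(2\delta)$ derivatives. Formally putting $\delta=s+2$ would give half of our exponent. Cancellations along trajectories of random velocity fields are used in [8] to study uniqueness. In our problem the curves are determined by the very function that is averaged. Our induction on scales is in the spirit of the argument of Bourgain and Guth [3].

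The article is structured as follows. Section 2 reduces the regularity of $\Phi$ to averages along flux lines. Section 3 treats parametric problems and proves the Sobolev gain. Section 4 proves the Hölder gain. Section 5 establishes the upper bounds and the main theorem. Section 6 lists open questions.

**Notation.** For non-integer $a=k+\alpha$ we write $W^{a,\infty}=C^a=C^{k,\alpha}$ for the Hölder space and $W^{a,2}=H^a$ for the Sobolev space. For $p\in\{2,\infty\}$ let
$$\operatorname{reg}_p(\Phi,B)=\sup\{a:\ \Phi\in W^{a,p}(B)\}.$$
An *interior ball* is an open ball with closure in $\Omega$. We write $A\lesssim A'$ for $A\le CA'$, and $A\asymp A'$ if the reverse holds too. Frequencies $\lambda$ are large powers of two, and constants never depend on them.

## 2. Beckmann's Transport Map and Flux Lines

### 2.1. Setting

**Assumptions 2.1.** Let $d\ge2$ and $k\ge1$ be integers, $\alpha\in(0,1)$ and $s=k+\alpha$.

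- **A1)** The domain $\Omega\subset\mathbb R^d$ is bounded and connected, with boundary of class $C^{s+2}$ and outer normal $\boldsymbol\eta$.
- **A2)** Both $\rho_\nu$ and $\rho_\mu$ belong to the set $\mathcal D$ of strictly positive probability densities in $C^s(\overline\Omega)$. We denote by $\kappa>0$ a common lower bound.

These assumptions hold throughout. Put $f=\rho_\nu-\rho_\mu$. The Beckmann flux is $\mathbf w=\nabla u$, where
$$\Delta u=f\ \text{ in }\Omega,\qquad \nabla u\cdot\boldsymbol\eta=0\ \text{ on }\partial\Omega .$$
The Schauder estimates give $\|\mathbf w\|_{C^{s+1}}\lesssim\|f\|_{C^s}$. The *Beckmann map* $\Phi$ is the time one map of
$$\boldsymbol\xi(t,x)=\frac{\mathbf w(x)}{(1-t)\rho_\nu(x)+t\rho_\mu(x)}. \tag{2.1}$$
It is a $C^s$ diffeomorphism of $\overline\Omega$ that transports $\rho_\nu$ to $\rho_\mu$, see [1, 9] and [12, Theorems 3.4 and 3.5]. If $U$ satisfies the Neumann condition, then replacing $\rho_\mu$ by $\rho_\mu-\Delta U$ replaces $\mathbf w$ by $\mathbf w+\nabla U$.

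The set $\mathcal D$ is open in the affine Banach space $\mathcal A$ of $C^s$ functions with integral one. A Borel set $E\subset\mathcal A$ is *shy* if there is a random function $g$ with integral zero and compactly supported law in $C^s(\overline\Omega)$ such that
$$\mathbb P(\rho^*+g\in E)=0\qquad\text{for every }\rho^*\in\mathcal A .$$
Countable unions of shy sets are shy, shy sets have empty interior, and closed hyperplanes are shy [13]. For fixed $\rho_\nu$, a property holds for *almost every target* if it holds on $\mathcal D$ outside a shy set.

Since $\Phi$ depends continuously on $\rho_\mu$ in the uniform norm, the sets
$$\{\rho_\mu\in\mathcal D:\ \|\Phi\|_{W^{a,p}(B)}\le M\} \tag{2.2}$$
are closed in $\mathcal D$. All exceptional sets below are therefore Borel. It will always suffice to consider countably many balls, exponents and bounds $M$.

### 2.2. The transport map as a time change

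We extend $u,\rho_\nu,\rho_\mu$ to $\mathbb R^d$ within their Hölder classes, keeping the densities above $\kappa/2$. Let $X_\sigma$ be the flow of $\mathbf w$, which is jointly $C^2$. Its orbits are the *flux lines*. Put $L=\lceil4/\kappa\rceil$. In the next two lemmas the constants depend on the densities only through $\kappa$ and a bound for their norms.

**Lemma 2.2 (Flux lines do not return).** *For $x\in\overline\Omega$ and $\sigma,\sigma'\in[0,L]$,*
$$|\mathbf w(X_\sigma x)|\asymp|\mathbf w(x)|,\qquad \operatorname{dist}(X_\sigma x,\partial\Omega)\asymp\operatorname{dist}(x,\partial\Omega),\qquad |X_\sigma x-X_{\sigma'}x|\asymp|\mathbf w(x)|\,|\sigma-\sigma'| .$$

*Proof.* The first relation follows from Gronwall's lemma. The second holds because $X_\sigma$ is bi-Lipschitz and preserves $\partial\Omega$. Put $\delta=|X_\sigma x-X_{\sigma'}x|$. The first relation gives $\delta\lesssim|\mathbf w(x)||\sigma-\sigma'|$. As $\frac{d}{d\sigma}u(X_\sigma x)=|\mathbf w(X_\sigma x)|^2$, Taylor's formula gives
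$$|\mathbf w(x)|^2|\sigma-\sigma'|\lesssim|u(X_\sigma x)-u(X_{\sigma'}x)|\lesssim|\mathbf w(x)|\delta+\delta^2\lesssim|\mathbf w(x)|\delta .\qquad\square$$

The trajectories of (2.1) are reparametrized flux lines. Let $t=t(x,\sigma)$ solve
$$\partial_\sigma t=(1-t)\rho_\nu(X_\sigma x)+t\rho_\mu(X_\sigma x),\qquad t(x,0)=0 .$$
Then $t$ increases until it reaches $1$ at a time $\tau(x)\le L$, and
$$\Phi(x)=X_{\tau(x)}x .$$
The function $\tau$ is $C^1$ by the implicit function theorem. We set
$$J(x,\sigma)=\exp\int_0^\sigma f(X_rx)\,dr,\qquad A(x,\sigma)=\frac{t(x,\sigma)J(x,\sigma)}{\rho_\mu(\Phi(x))\,J(x,\tau(x))} .$$
The function $A$ is $C^1$, vanishes at $\sigma=0$, and is positive for $0<\sigma\le\tau(x)$. Finally, define the maximal average along flux lines by
$$\mathcal Mh(x)=|\mathbf w(x)|\sup_{0\le S\le L}\Big|\int_0^Sh(X_\sigma x)\,d\sigma\Big| .$$

**Lemma 2.3 (Comparison).** *Let $\tilde{\mathbf w}$, $\tilde\rho_\nu=\rho_\nu+h_0$ and $\tilde\rho_\mu=\rho_\mu+h_1$ lie in a bounded set of $C^1(\mathbb R^d)$, with $\tilde\rho_\nu,\tilde\rho_\mu\ge\kappa/4$. No divergence constraint is imposed. Let $\tilde\Phi$ be the time one map of (2.1) for these data, and let $\varepsilon=\|\tilde{\mathbf w}-\mathbf w\|_\infty$. Then, on $\overline\Omega$:*

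*(i) $|\tilde\Phi-\Phi|\lesssim\mathcal Mh_0+\mathcal Mh_1+\varepsilon$.*

*(ii) If $h_0=0$, then*
$$\tilde\Phi(x)-\Phi(x)=-\mathbf w(\Phi(x))\int_0^{\tau(x)}A(x,\sigma)\,h_1(X_\sigma x)\,d\sigma+O(\|h_1\|_\infty^2+\varepsilon).$$

*Proof.* Define $\tilde X,\tilde t,\tilde\tau$ in the same way for the new data. Then $\tilde\tau\le L$. On $[0,L]$ we have $|\tilde X_\sigma x-X_\sigma x|\lesssim\varepsilon$, and $\tilde t$, $\partial_\sigma\tilde t$ are bounded. The difference $e=\tilde t-t$ satisfies
$$e'=-fe+(1-\tilde t)h_0+\tilde th_1+O(\varepsilon),$$
with $f,h_0,h_1$ evaluated at $X_\sigma x$. Hence
$$e(S)=\frac1{J(x,S)}\int_0^SJ\,\big[(1-\tilde t)h_0+\tilde th_1\big]\,d\sigma+O(\varepsilon). \tag{2.3}$$
Both $t$ and $\tilde t$ increase at rate at least $\kappa/4$ until they reach $1$, so $|\tilde\tau-\tau|\lesssim\sup|e|$. Therefore $|\tilde\Phi(x)-\Phi(x)|\lesssim|\mathbf w(x)|\sup|e|+\varepsilon$. Integration by parts in (2.3) gives (i).

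For (ii), both $e$ and $\tilde\tau-\tau$ are $O(\|h_1\|_\infty+\varepsilon)$. So we may replace $\tilde t$ by $t$ in (2.3). Moreover,
$$-e(\tau)=\tilde t(\tilde\tau)-\tilde t(\tau)=(\tilde\tau-\tau)\big(\rho_\mu(\Phi(x))+O(\|h_1\|_\infty+\varepsilon)\big).$$
Insert this into $\tilde\Phi(x)-\Phi(x)=(\tilde\tau-\tau)\mathbf w(\Phi(x))+O(|\tilde\tau-\tau|^2+\varepsilon)$. $\square$

### 2.3. A regularity criterion

Fix a smooth $\varphi$ supported in the unit ball, with integral one and vanishing moments of orders $1,\dots,k+1$. Let $S_\lambda$ be convolution with $\lambda^d\varphi(\lambda\,\cdot)$. For $\rho\in C^s$ put
$$h_\lambda=\lambda^s(\rho-S_\lambda\rho),\qquad H_\lambda(x)=\lambda^{s-1}\int_0^1\!\!\int\varphi(z)\,z\,\rho(x-rz/\lambda)\,dz\,dr .$$
The fundamental theorem of calculus and Taylor's formula give
$$h_\lambda=\nabla\cdot H_\lambda,\qquad |h_\lambda|+\lambda|H_\lambda|+\lambda^{-1}|\nabla h_\lambda|\lesssim\|\rho\|_{C^s}. \tag{2.4}$$
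Both functions are linear in $\rho$ and involve only its values within distance $1/\lambda$.

**Proposition 2.4.** *Let $B$ be an interior ball, $p\in\{2,\infty\}$ and $0<\gamma\le1$. If $\|\mathcal Mh_\lambda\|_{L^p(B)}\lesssim\lambda^{-\gamma}$ for both $\rho=\rho_\nu$ and $\rho=\rho_\mu$, then $\operatorname{reg}_p(\Phi,B)\ge s+\gamma$.*

*Proof.* Let $\boldsymbol\xi_\lambda$ and $\Phi_\lambda$ belong to the data $S_\lambda\mathbf w,S_\lambda\rho_\nu,S_\lambda\rho_\mu$. Since $\|S_\lambda\mathbf w-\mathbf w\|_\infty\lesssim\lambda^{-s-1}$, Lemma 2.3(i) gives $\|\Phi_\lambda-\Phi\|_{L^p(B)}\lesssim\lambda^{-s-\gamma}$.

For every $n\ge1$, the spatial derivatives of order $n$ of $\lambda\boldsymbol\xi_\lambda(t,\cdot/\lambda)$ are bounded uniformly in $\lambda$. The same then holds for its flow, so $|\nabla^n\Phi_\lambda|\le C_n\lambda^{n-1}$. Interpolation between $L^p(B)$ and $W^{n,p}(B)$ yields
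$$\|\Phi_{2\lambda}-\Phi_\lambda\|_{W^{a,p}(B)}\lesssim\lambda^{\,a-(s+\gamma)(1-a/n)} .$$
For $a<s+\gamma$ and large $n$, this is summable over the powers of two. $\square$

## 3. Averaging in Parametric Beckmann Problems

### 3.1. An averaging lemma

Oscillations cancel along most curves of a family, provided the parameter moves position and velocity independently.

**Lemma 3.1.** *Let $0\le\omega\in C^1_c(\mathbb R^q)$. Let $y(r,\theta)\in\mathbb R^d$ be defined for $r\in[0,1]$ and $\theta$ near $\operatorname{supp}\omega$, with $y$ and $\dot y=\partial_ry$ of class $C^2$. Assume that for some $\varepsilon>0$ the $2d\times q$ matrix $P=\varepsilon^{-1}\partial_\theta(y,\dot y)$ satisfies*
$$\|P\|_{C^1}\le M,\qquad PP^T\ge M^{-1}\mathrm{Id}.$$
*Let $h(\theta,x)$ and $H(\theta,x)$ be $C^1$ near these curves, with*
$$h=\nabla_x\cdot H,\qquad |h|+|\partial_\theta h|+\lambda|H|+\lambda|\partial_\theta H|\le M .$$
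*If $\lambda\varepsilon\ge2$, then for every interval $I\subset[0,1]$,*
$$\int\Big|\int_Ih(\theta,y(r,\theta))\,dr\Big|^2\omega(\theta)\,d\theta\le C(M,\omega,d)\,|I|\,\frac{\log(\lambda\varepsilon)}{\lambda\varepsilon}.$$

*Proof.* After splitting $I$ into boundedly many pieces, we may assume that $|I|$ is small in terms of $M$. For $r\ne r'$ in $I$, the matrix
$$Q=\varepsilon^{-1}\partial_\theta\Big(y(r),\ \frac{y(r')-y(r)}{r'-r}\Big)$$
is bounded in $C^1$ as a function of $\theta$, and $Q=P(r)+O(|I|)$. So the right inverse $Q^T(QQ^T)^{-1}$ is bounded in $C^1$. Its last $d$ columns, regarded as derivations $Z_1,\dots,Z_d$ in $\theta$, satisfy
$$Z_i\,y(r)=0,\qquad Z_i\,y(r')=\varepsilon(r'-r)e_i .$$
By the chain rule,
$$\varepsilon(r'-r)\,h(\theta,y(r'))=\sum_iZ_i\big[H_i(\theta,y(r'))\big]+O(\lambda^{-1}),\qquad Z_i\big[h(\theta,y(r))\big]=O(1).$$
One integration by parts in $\theta$, together with the trivial bound, gives
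$$\Big|\int h(\theta,y(r))\,h(\theta,y(r'))\,\omega\,d\theta\Big|\lesssim\min\Big\{1,\frac1{\lambda\varepsilon|r-r'|}\Big\}.$$
Now integrate over $r,r'\in I$. $\square$

### 3.2. Half a derivative for almost every prompt

Let $\Theta\subset\mathbb R^q$ be an open set of prompts. Let $\theta\mapsto\rho_\nu(\theta),\rho_\mu(\theta)\in\mathcal D$ be $C^2$ as maps into the Banach space $C^s(\overline\Omega)$. We call a prompt $\theta$ *nondegenerate* if $\partial_\theta\mathbf w(\theta,x)$ has rank $d$ at every $x\in\Omega$.

**Theorem 3.2 (Sobolev gain for parametric problems).** *For Lebesgue almost every nondegenerate prompt, the Beckmann map lies in $H^a_{\rm loc}(\Omega)$ for all $a<s+\frac12$.*

*Proof.* Fix a nondegenerate $\theta_0$ and an interior ball $B$. By linearity and the Schauder estimates, $\mathbf w$ is jointly $C^2$ in $(\theta,x)$. Hence so are $y=X^\theta_\sigma x$ and $\dot y=\mathbf w(\theta,y)$ in $(\sigma,x,\theta)$. The matrix
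$$\partial_{(x,\theta)}(y,\dot y)=\begin{pmatrix}\mathrm{Id}&0\\ \nabla\mathbf w&\mathrm{Id}\end{pmatrix}\begin{pmatrix}\partial_xy&\partial_\theta y\\0&\partial_\theta\mathbf w\end{pmatrix}$$
has rank $2d$ at $\theta_0$. By compactness this holds uniformly for $\sigma\in[0,L]$, $x$ near $\overline B$ and $\theta$ near $\theta_0$.

We apply Lemma 3.1 on each unit interval of $[0,L]$, with parameter $(x,\theta)$ and $\varepsilon=1$. We take $\omega=1$ on $B\times\Theta_0$, where $\Theta_0$ is a small neighborhood of $\theta_0$. The hypotheses on $h_\lambda$ follow from (2.4), applied to $\rho$ and to $\partial_\theta\rho$.

Up to a remainder of length $1/\lambda$, every interval $[0,S]$ is a disjoint union of $O(\log\lambda)$ dyadic intervals with lengths in $[1/\lambda,1]$. The lengths of all such dyadic intervals in $[0,L]$ add up to $O(\log\lambda)$. The Cauchy–Schwarz inequality therefore gives
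$$\int_{\Theta_0}\|\mathcal Mh_\lambda\|_{L^2(B)}^2\,d\theta\lesssim\lambda^{-1}\log^3\lambda .$$
So for $\gamma<\frac12$ the sum $\sum_\lambda\lambda^{2\gamma}\|\mathcal Mh_\lambda\|^2_{L^2(B)}$ is finite for almost every $\theta\in\Theta_0$. Proposition 2.4 and a countable covering finish the proof. $\square$

**Corollary 3.3.** *For almost every target, $\operatorname{reg}_2(\Phi,B)\ge s+\frac12$ on all interior balls.*

*Proof.* Let $U_0\in C^\infty(\mathbb R^d)$ be positive in $\Omega$ and zero outside, and put $U_i=x_iU_0$ for $i=1,\dots,d$. For $\rho^*\in\mathcal A$ consider
$$\rho_\mu(\theta)=\rho^*-\sum_{i=0}^d\theta_i\Delta U_i$$
on the open set of $\theta$ for which this function is strictly positive. Then $\partial_{\theta_i}\mathbf w=\nabla U_i$. As $\nabla U_i-x_i\nabla U_0=U_0e_i$, every prompt is nondegenerate. Apply Theorem 3.2 and take $\theta$ uniformly distributed in the unit ball. $\square$

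## 4. Hölder Regularity for Almost Every Target

A Hölder estimate requires cancellation along all flux lines at once. We obtain it by perturbing the potential independently at every place and every scale.

### 4.1. Random potentials

Put $R=\sqrt d+3$.

**Lemma 4.1.** *There are $\psi_1,\dots,\psi_q\in C_c^\infty(B_R(0))$ such that, for all $|y|\le R-1$ and all $e\in\mathbb R^d\setminus\{0\}$, the following vectors span $\mathbb R^{2d}$:*
$$\Big(\int_{-\infty}^0\nabla\psi_i(y+re)\,dr,\ \nabla\psi_i(y)\Big),\qquad i=1,\dots,q. \tag{4.1}$$

*Proof.* We may assume $|e|=1$. Spanning is an open condition, so by compactness it suffices to treat one pair $(y,e)$, allowing all test functions. Suppose that $(c,c')\in\mathbb R^{2d}$ is orthogonal to (4.1) for every $\psi\in C_c^\infty(B_R(0))$. Let $c_\perp$ be the component of $c$ orthogonal to $e$. Take $\psi(x)=c_\perp\cdot(x-y)\,\zeta(x)$, where $\zeta\ge0$ is a small bump at $y-e/2$. This gives $c_\perp=0$. The relation now reads $(c\cdot e)\psi(y)+c'\cdot\nabla\psi(y)=0$ for all $\psi$, so $c=c'=0$. $\square$

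For $n\ge1$ let $z$ run through the points of $2^{-n}\mathbb Z^d\cap\Omega$ at distance greater than $R2^{-n}$ from $\partial\Omega$. Let $\theta_{n,z}\in\mathbb R^q$ be independent, with a common $C^1$ density $\omega$ supported in the unit ball. For a constant $c_0>0$ put
$$U(x)=c_0\sum_{n\ge1}n^{-2}2^{-n(s+2)}\sum_z\sum_{i=1}^q\theta_{n,z,i}\,\psi_i(2^n(x-z)).$$
The supports on level $n$ have bounded overlap, so this level has $C^{s+2}$ norm $O(n^{-2})$. Hence $U$ ranges over a compact subset of $C^{s+2}(\overline\Omega)$ and satisfies the Neumann condition.

### 4.2. Cancellation along one flux line

Let $\rho^*\in\mathcal A$ be such that $\rho_\mu=\rho^*-\Delta U\ge\kappa$ for all values of the coefficients. The constants in Lemma 2.2 and (2.4) are then deterministic. Let $h_\lambda$ belong to either of the two densities, and put
$$\gamma=\frac1{s+2}.$$

**Proposition 4.2.** *For every interior ball $B$ and all $\delta,N>0$ there is a constant $C$ such that, for large $\lambda$,*
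$$\sup_{x\in B}\ \mathbb P\big(\mathcal Mh_\lambda(x)>C\lambda^{-\gamma+3\delta}\big)\le\lambda^{-N}.$$

*Proof.* Fix $x\in B$ and a power of two $K$ with $\lambda^\delta\le K<2\lambda^\delta$. For $v\in2^{\mathbb Z}$ let $E_v$ be the event
$$v/4<\max_{0\le\sigma\le L}|\mathbf w(X_\sigma x)|\le v/2 .$$
On $E_v$ we have $\mathcal Mh_\lambda(x)\lesssim v$. So we need only consider the $O(\log\lambda)$ values of $v$ with $K^3\lambda^{-\gamma}\le v\lesssim1$. Fix one of them. Let $j_*$ be the largest integer with $vK^{-j_*}\ge K^2\lambda^{-\gamma}$. Then $1\le j_*\le1/\delta$.

Partition $[0,L]$ into intervals of length $K^{-j}$, called intervals of generation $j$. Call an interval $I$ *bad* if
$$v\,\Big|\int_Ih_\lambda(X_\sigma x)\,d\sigma\Big|>\lambda^{-\gamma}.$$

*Step 1: each interval meets a fresh coefficient.* Fix $1\le j\le j_*$, and put $T=K^{-j}$ and $\ell=vT=2^{-n}$. Then $T\le\lambda^{-\delta}$, $\ell\ge K^2\lambda^{-\gamma}$ and $1\le n\lesssim\log\lambda$. Freeze the coefficients of all levels other than $n$ at values for which $E_v$ is still possible.

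Varying the coefficients of level $n$ changes $\mathbf w$, and hence the flux line, by $O(\ell^{s+1})=o(\ell)$. Thus for all their values,
$$v\lesssim|\mathbf w(X_\sigma x)|\le v\qquad(0\le\sigma\le L).$$
For each interval $I=[\sigma_I,\sigma_I+T]$ of generation $j$ we can choose a lattice point $z_I$, depending only on the frozen coefficients, such that always $|X_{\sigma_I}x-z_I|\le(\sqrt d+1)\ell$. This point occurs in the sum defining $U$, because the flux line stays away from $\partial\Omega$.

By Lemma 2.2 there is an integer $C_0\lesssim1$ such that
$$|X_\sigma x-z_I|>(R+1)\ell\qquad\text{for }0\le\sigma\le\sigma_I-C_0T .$$
We enlarge $C_0$ so that also $C_0|\mathbf w(X_\sigma x)|\ge2Rv$ on $[0,L]$. Since $1/\lambda\le\ell$, uniqueness for the ODE gives the following fact.

$(*)$ Up to time $\sigma_I-C_0T$, neither $X_\sigma x$ nor $h_\lambda(X_\sigma x)$ depends on $\theta_{n,z_I}$.

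*Step 2: one interval is rarely bad.* Let $\sigma_I\ge C_0T$, and freeze all coefficients except $\theta=\theta_{n,z_I}$. The rescaled curve
$$y(r)=\ell^{-1}(X_{\sigma_I+Tr}x-z_I),\qquad -C_0\le r\le1,$$
solves $\dot y=F(y,\theta)$, where $F(y,\theta)=v^{-1}\mathbf w(z_I+\ell y)$. We have
$$|\nabla_yF|+|\nabla_y^2F|\lesssim T,\qquad\partial_{\theta_i}F=\beta\,\nabla\psi_i(y),\qquad\beta=c_0n^{-2}\ell^{s+1}/v\le1 .$$
By $(*)$, the functions $Y_i=\beta^{-1}\partial_{\theta_i}y$ satisfy
$$\dot Y_i=(\nabla_yF)\,Y_i+\nabla\psi_i(y),\qquad Y_i(-C_0)=0 .$$
This equation and its derivatives show that $(Y_i,\dot Y_i)$ is bounded in $C^1$ with respect to $(r,\theta)$.

Moreover $\ddot y=O(T)$. For $r\in[0,1]$ it follows that $(Y_i,\dot Y_i)(r)$ differs by $O(T)$ from the vector (4.1) at the point $y(r)$ with $e=\dot y(r)$. Here the choice of $C_0$ ensures that the part of the ray before time $-C_0$ misses $B_R(0)$. We have $|y(r)|\le R-1$ and $1\lesssim|e|\le1$. By Lemma 4.1 and compactness, the vectors $(Y_i,\dot Y_i)$ therefore span $\mathbb R^{2d}$ uniformly once $\lambda$ is large.

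Hence Lemma 3.1 applies to the curves $r\mapsto X_{\sigma_I+Tr}x$ with
$$\varepsilon=\ell\beta\gtrsim n^{-2}\ell^{s+2}.$$
Indeed $\lambda\varepsilon\gtrsim n^{-2}K^{2(s+2)}$ is large, and the hypotheses on $h_\lambda$ follow from (2.4) because $\partial_\theta\rho_\mu$ is bounded in $C^s$. Since $2\gamma-1=-s\gamma$, Chebyshev's inequality gives
$$\mathbb P_\theta(I\text{ is bad})\lesssim\lambda^{2\gamma}\ell^2\,\frac{\log^3\lambda}{\lambda\ell^{s+2}}=\frac{\log^3\lambda}{(\lambda^\gamma\ell)^s}\le K^{-2s}\log^3\lambda .$$
As $s>1$, this probability is at most $K^{-2}$ for large $\lambda$.

*Step 3: few intervals are bad.* Let $I_1,\dots,I_m$ be intervals of generation $j$ in increasing order. Suppose that their left endpoints are at least $C_0T$ and are at least $(C_0+1)T$ apart. By $(*)$, the event that $I_i$ is bad does not depend on the coefficients attached to the later intervals. We integrate over these coefficients in reverse order and use Step 2 each time. All $m$ intervals are then bad with conditional probability at most $K^{-2m}$.

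An interval of generation $j-1$ has $K$ children. If more than $m'=(C_0+1)(m+1)$ of them are bad, then $m$ of the bad ones are positioned as above. The probability that this occurs together with $E_v$ is at most $K^mK^{-2m}\le\lambda^{-\delta m}$.

There are $O(\lambda\log\lambda)$ choices of $v$, $j$ and the parent interval. Fix $m$ with $\delta m\ge N+2$. Outside an event of probability $\lambda^{-N}$, for the value of $v$ that occurs, no interval of generation less than $j_*$ has more than $m'$ bad children.

*Step 4: induction on scales.* Outside this event, let $a_j$ be the maximum of $v|\int_{I'}h_\lambda(X_\sigma x)\,d\sigma|$ over all initial segments $I'$ of intervals of generation $j$. An initial segment of a parent consists of at most $K$ children that are not bad, at most $m'$ bad children, and one initial segment of a child. Thus
$$a_{j-1}\le K\lambda^{-\gamma}+(m'+1)a_j,\qquad a_{j_*}\lesssim vK^{-j_*}<K^3\lambda^{-\gamma}.$$
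There are at most $1/\delta$ steps, so $a_0\lesssim K^3\lambda^{-\gamma}$. Finally, $\mathcal Mh_\lambda(x)\le La_0$. $\square$

### 4.3. Hölder regularity of the transport map

**Theorem 4.3 (Hölder gain).** *For almost every target, $\operatorname{reg}_\infty(\Phi,B)\ge s+\frac1{s+2}$ on all interior balls.*

*Proof.* It suffices to treat the targets with $\rho_\mu\ge2\kappa$, for each fixed $\kappa\le\min\rho_\nu$. Choose $c_0$ so that always $|\Delta U|\le\kappa/2$, and let $\rho^*\in\mathcal A$. If some realization of $\rho^*-\Delta U$ is at least $2\kappa$, then all realizations are at least $\kappa$, and Proposition 4.2 applies.

By (2.4), the function $\mathcal Mh_\lambda$ has Lipschitz constant $O(\lambda)$. Apply Proposition 4.2 with $N=2d+1$ at the $O(\lambda^{2d})$ points of a $\lambda^{-2}$-net of $B$. By the Borel–Cantelli lemma, almost surely
$$\|\mathcal Mh_\lambda\|_{L^\infty(B)}\lesssim\lambda^{-\gamma+3\delta}$$
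for all large $\lambda$. Now use Proposition 2.4 and let $\delta\to0$ along a sequence. $\square$

## 5. Optimality of the Exponents

### 5.1. Unavoidable tangencies

Write $W=\mathbf w\cdot\nabla$. We first show that a fixed countable family of phases has high order tangencies with every flux.

**Lemma 5.1.** *Let $\mathbf w\not\equiv0$ on an open set $O\subset\Omega$, and let $1\le m\le\min\{k+2,d\}$. There are a polynomial $\phi$ with rational coefficients and a point $y_0\in O$ such that*
$$\mathbf w(y_0)\ne0,\qquad\nabla\phi(y_0)\ne0,\qquad W\phi(y_0)=\dots=W^m\phi(y_0)=0 .$$
*If $m=1$, we can also require $W^2\phi(y_0)\ne0$.*

*Proof.* Choose affine coordinates with $0\in O$ and $\mathbf w(0)=e_1$. Put
$$\phi_0(y)=y_2+\frac{y_1^{m+1}}{(m+1)!}+\sum_{i=1}^{m-1}y_{i+1}\frac{y_1^i}{i!}.$$
Then $(\partial_1\phi_0,\dots,\partial_1^m\phi_0)=(y_2,\dots,y_m,y_1)+O(|y|^2)$. On a small closed ball $\Gamma\subset\mathbb R^m\times\{0\}$ around the origin, this map has Brouwer degree $\pm1$ at $0$, and $\nabla\phi_0\neq0$.

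As $\varepsilon\to0$, the fields $\mathbf w(\varepsilon\,\cdot)$ converge to $e_1$ locally in $C^{k+1}$. The operator $W^i$ involves only $i-1$ derivatives of $\mathbf w$. So for $\phi=\phi_0(\cdot/\varepsilon)$ and $i\le k+2$,
$$\varepsilon^i(W^i\phi)(\varepsilon y)\to\partial_1^i\phi_0(y)\quad\text{uniformly on }\Gamma .$$
For small fixed $\varepsilon$ the degree is unchanged. It remains so when $\phi$ is replaced by a nearby polynomial with rational coefficients in the original coordinates. This yields a zero $y_0\in\varepsilon\Gamma$ with $\mathbf w(y_0)\neq0$ and $\nabla\phi(y_0)\neq0$. For $m=1$, the last assertion follows from $\partial_1^2\phi_0=1$. $\square$

### 5.2. Oscillating perturbations of the target

Consider a sequence $(V_j)$ of complex functions with compact support in $\Omega$, bounded in $C^{s+2}$. For $c>0$ and large $j$, let $\Phi_j'$ and $\Phi_j''$ be the Beckmann maps of the targets
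$$\rho_\mu\pm cj^{-2}\operatorname{Re}\Delta V_j,\qquad\rho_\mu\pm cj^{-2}\operatorname{Im}\Delta V_j .$$
We call the sequence *resonant* at $\rho_\mu$ for a given norm if $\|\Phi'_j-\Phi\|+\|\Phi''_j-\Phi\|\to\infty$, for all $c$ and all choices of signs.

**Proposition 5.2.** *There is a countable family $\mathcal V$ of such sequences, independent of the densities, with the following properties. Let $B$ be an interior ball. In (i)–(iii), assume $\mathbf w\not\equiv0$ on $B$.*

*(i) If $a>s+1/\min\{s+2,d+1\}$, some member of $\mathcal V$ is resonant for $C^a(B)$.*

*(ii) If $a>s+\frac12$, some member of $\mathcal V$ is resonant for $H^a(B)$.*

*(iii) If $a>s$, some sequence, possibly outside $\mathcal V$, is resonant for $H^a(B)$.*

*(iv) If $a>s$ and $\mathbf w\not\equiv0$ on $\partial\Omega$, some member of $\mathcal V$ is resonant for $C^a(\overline\Omega)$.*

*Proof.* Put $\lambda=2^j$ and $N=k+2$. We may assume $a<N$. Fix a countable family of smooth cutoffs $0\le\chi\le1$ such that every point has members with arbitrarily small support that equal one near it.

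*Reduction to a line integral.* All our sequences will satisfy $|\nabla V_j|\lesssim\lambda^{-s-1}$ and $-\Delta V_j=\lambda^{-s}(g_\lambda+O(\lambda^{-1}))$, with $g_\lambda$ bounded. Put
$$R_\lambda(x)=\int_0^{\tau(x)}A(x,\sigma)\,g_\lambda(X_\sigma x)\,d\sigma .$$
By Lemma 2.3(ii) and $2s\ge s+1$, the differences $\Phi'_j-\Phi$ and $\Phi_j''-\Phi$ are, up to sign, the real and imaginary parts of
$$cj^{-2}\lambda^{-s}\big((\mathbf w\circ\Phi)\,R_\lambda+O(\lambda^{-1})\big).$$
Let $D_zF=F(\cdot+z)-F$. For $B'\Subset B$ and fixed $z$, we have $\|D^N_{z/\lambda}F\|_{L^p(B')}\lesssim\lambda^{-a}\|F\|_{W^{a,p}(B)}$. The factor $\mathbf w\circ\Phi$ is Lipschitz. So resonance for $W^{a,p}(B)$ with $a>s+\gamma$ and $0\le\gamma<1$ follows from
$$\|D^N_{z/\lambda}R_\lambda\|_{L^p(B')}\gtrsim\lambda^{-\gamma}, \tag{5.1}$$
provided $\mathbf w\circ\Phi$ is bounded away from zero on $B'$.

*Interior perturbations.* For $\phi\in C^2(\mathbb R^d)$ and $\chi$ supported in $\Omega$, take
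$$V_j=\lambda^{-s-2}\chi\,e^{i\lambda S_\lambda\phi},\qquad g_\lambda=\chi\,|\nabla\phi|^2e^{i\lambda\phi}.$$
The required bounds hold because, locally, $S_\lambda\phi-\phi=O(\lambda^{-2})$, $\nabla(S_\lambda\phi-\phi)=O(\lambda^{-1})$, $\nabla^2S_\lambda\phi=O(1)$, and $|\nabla^nV_j|\le C_n\lambda^{n-s-2}$ for all $n$. We put these sequences into $\mathcal V$ whenever $\phi$ is a rational polynomial.

Suppose that $x_0\in B$ and $y_0=\Phi(x_0)$ satisfy $\mathbf w(y_0)\ne0$ and $\nabla\phi(y_0)\ne0$. Choose $z$ such that $z\cdot\nabla_x[\phi(X_\sigma x)]=\pi$ at $(x,\sigma)=(x_0,\tau(x_0))$. Taylor's formula gives $D^N_{z/\lambda}R_\lambda=G_\lambda+O(\lambda^{-1})$, where
$$G_\lambda(x)=\int_0^{\tau(x)}b(x,\sigma)\,(\chi e^{i\lambda\phi})(X_\sigma x)\,d\sigma,\qquad b=A\,|\nabla\phi(X_\sigma x)|^2\big(e^{iz\cdot\nabla_x[\phi(X_\sigma x)]}-1\big)^N .$$
The amplitude $b$ is $C^1$ and independent of $\lambda$ and $\chi$. It vanishes at $\sigma=0$, and $b(x_0,\tau(x_0))\ne0$.

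Let $\chi$ equal one near $y_0$ and be supported within distance $\delta$ of $y_0$. By Lemma 2.2, for $x$ near $x_0$ the integrand is supported in a time interval of length $O(\delta)$. We differentiate
$$G_\lambda(X_rx)=\int_r^{r+\tau(X_rx)}b(X_rx,\sigma-r)\,(\chi e^{i\lambda\phi})(X_\sigma x)\,d\sigma$$
at $r=0$. Near $x_0$ this gives, uniformly in $\lambda$,
$$WG_\lambda(x)=(1+W\tau(x))\,b(x,\tau(x))\,e^{i\lambda\phi(\Phi(x))}+O(\delta).$$
The factor $1+W\tau$ does not vanish at $x_0$, since $(\nabla\Phi)\mathbf w=(1+W\tau)\,\mathbf w\circ\Phi$ and $\Phi$ is a diffeomorphism. For small $\delta$ we obtain a number $b_0\neq0$ and a neighborhood $B'\Subset B$ of $x_0$ such that
$$\big|WG_\lambda-b_0e^{i\lambda\phi\circ\Phi}\big|\le|b_0|/2\quad\text{on }B'. \tag{5.2}$$
It remains to choose $\phi$ and $y_0\in\Phi(B)$. Note that $\mathbf w\not\equiv0$ on $\Phi(B)$ by Lemma 2.2.

*(i)* Use Lemma 5.1 with $m=\min\{k+2,d\}$, and put $1/\gamma=\min\{s+2,d+1\}$. The function $W^m\phi$ is $C^\alpha$ if $m=k+2$, and Lipschitz otherwise. In both cases
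$$|\phi(X_\sigma y_0)-\phi(y_0)|\lesssim|\sigma|^{1/\gamma}.$$
We have $\Phi(X_rx_0)=X_{\sigma(r)}y_0$ with $\sigma(r)=r+\tau(X_rx_0)-\tau(x_0)=O(r)$. For a small constant $c_1$, the phase in (5.2) therefore varies by at most $1/4$ along $X_rx_0$, $0\le r\le c_1\lambda^{-\gamma}$. Integrating (5.2) along this arc gives $\sup_{B'}|G_\lambda|\gtrsim\lambda^{-\gamma}$. This proves (5.1) with $p=\infty$.

*(ii)* Use Lemma 5.1 with $m=1$, and take $\delta$ small. Since $\sigma'(0)=1+W\tau(x_0)\neq0$, we can fix a small $r$ with $\sigma(r)>0$. For $x$ near $X_rx_0$, the $C^3$ phase $\sigma\mapsto\phi(X_\sigma x)$ has exactly one critical point on the support of the integrand. This point is nondegenerate and lies in $(0,\tau(x))$, and the $C^1$ amplitude does not vanish there. By the method of stationary phase, $\lambda^{1/2}|G_\lambda(x)|$ has a positive limit. Fatou's lemma gives (5.1) with $p=2$ and $\gamma=\frac12$.

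*(iii)* Take any $y_0\in\Phi(B)$ with $\mathbf w(y_0)\ne0$. The flow box theorem provides $\phi\in C^2$ with $\nabla\phi(y_0)\ne0$ and $W\phi=0$ near $y_0$. The phase in (5.2) is then constant along flux lines near $x_0$. So for a fixed small $r>0$ we have $|G_\lambda(X_rx)-G_\lambda(x)|\ge|b_0|r/2$ for all $x$ near $x_0$. This gives (5.1) with $p=2$ and $\gamma=0$.

*(iv)* Fix $\mathsf d\in C^{s+2}$ with $\Omega=\{\mathsf d>0\}$ and $\nabla\mathsf d\ne0$ on $\partial\Omega$. Fix $0\ne\zeta\in C_c^\infty((1,2))$. We add to $\mathcal V$ the sequences
$$V_j=\lambda^{-s-2}\chi\,\zeta(\lambda\mathsf d),\qquad\text{for which}\quad g_\lambda=-\chi\,|\nabla\mathsf d|^2\zeta''(\lambda\mathsf d).$$
Let $x_0\in\partial\Omega$ with $\mathbf w(x_0)\ne0$, and put $x_{r,\lambda}=x_0-r\boldsymbol\eta(x_0)/\lambda$ for $r>0$. Then $\lambda\mathsf d(X_\sigma x_{r,\lambda})\to r\,\beta(\sigma)$, where $\beta$ is continuous, and positive by Lemma 2.2. Hence
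$$R_\lambda(x_{r,\lambda})\to F(r)=-\int_0^{\tau(x_0)}A(x_0,\sigma)\,(\chi|\nabla\mathsf d|^2)(X_\sigma x_0)\,\zeta''(r\beta(\sigma))\,d\sigma .$$
Choose $r$ with $\zeta''(r\beta(\tau(x_0)))\ne0$. Let $\chi$ equal one near $\Phi(x_0)$ and have small support. By Lemma 2.2 only times near $\tau(x_0)$ contribute, so $F(r)\ne0$.

Since $F$ vanishes for large arguments, $D_{r'}^NF(r)\ne0$ for some large $r'$. Thus $|D^N_{z/\lambda}R_\lambda(x_{r,\lambda})|\gtrsim1$ with $z=-r'\boldsymbol\eta(x_0)$. The points in this difference lie on a segment inside $\Omega$, so the reduction applies with $p=\infty$ and $\gamma=0$. $\square$

### 5.3. The regularity of a typical Beckmann map

We can now state the main result.

**Theorem 5.3 (Typical regularity of the Beckmann map).** *Let Assumptions 2.1 hold, and fix the source $\rho_\nu$. For almost every target $\rho_\mu\in\mathcal D$ the following holds.*

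*(i) On every interior ball $B$,*
$$s+\frac1{s+2}\le\operatorname{reg}_\infty(\Phi,B)\le s+\frac1{\min\{s+2,d+1\}}.$$
*In particular, $\operatorname{reg}_\infty(\Phi,B)=s+\frac1{s+2}$ if $d\ge k+2$.*

*(ii) On every interior ball, $\operatorname{reg}_2(\Phi,B)=s+\frac12$.*

*(iii) Up to the boundary, $\operatorname{reg}_\infty(\Phi,\Omega)=s$.*

*In contrast, for a residual set of targets in $\mathcal D$ one has $\operatorname{reg}_\infty(\Phi,B)=\operatorname{reg}_2(\Phi,B)=s$ on every interior ball.*

*Proof.* The lower bounds are Theorem 4.3, Corollary 3.3 and the known fact that $\Phi\in C^s(\overline\Omega)$.

For the upper bounds we first discard the targets with vanishing flux. If $\mathbf w\equiv0$ on $B$, then $f$ vanishes at the center of $B$. If $\mathbf w\equiv0$ on $\partial\Omega$, then $u$ is constant on each boundary component, and therefore
$$\int_\Omega x_1f\,dx=-\int_{\partial\Omega}u\,\eta_1\,dS=0 .$$
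In each case $\rho_\mu$ lies in a closed hyperplane of $\mathcal A$, which is shy and nowhere dense.

Let $E$ be one of the sets (2.2), with $\Omega$ in place of $B$ for (iii). Assume that $a$ exceeds the claimed upper bound, and remove the corresponding hyperplane from $E$. We show that $E$ is shy. Enumerate $\mathcal V$ as $(V_j^{(n)})_j$, $n\in\mathbb N$. Choose $c_n>0$ with $\sum_nc_n\sup_j\|V_j^{(n)}\|_{C^{s+2}}<\infty$. With independent fair bits $\beta_{n,j},\beta'_{n,j}\in\{0,1\}$, put
$$g=\sum_{n,j}c_nj^{-2}\big(\beta_{n,j}\operatorname{Re}\Delta V_j^{(n)}+\beta'_{n,j}\operatorname{Im}\Delta V_j^{(n)}\big).$$
This function has integral zero, and its law has compact support in $C^s$.

Fix $\rho^*\in\mathcal A$, and let $\mathcal E$ be the event $\rho^*+g\in E$. Every event can be approximated in measure by events that depend on finitely many bits. So for fixed $n$, the probability that flipping $\beta_{n,j}$ leads from $\mathcal E$ to its complement tends to zero as $j\to\infty$. The same holds for $\beta'_{n,j}$. By Fatou's lemma, for almost every point of $\mathcal E$ and every $n$, there are infinitely many $j$ for which neither flip leaves $\mathcal E$. At the corresponding target, no member of $\mathcal V$ is resonant. By Proposition 5.2 there is no such target in $E$. Hence $\mathbb P(\mathcal E)=0$, which proves (i)–(iii).

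Finally, consider the closed set (2.2) with $p=2$ and $a>s$. The perturbations $j^{-2}\Delta V_j$ tend to zero in $C^s$. By Proposition 5.2(iii), the interior of this set is contained in a hyperplane, so it is empty. A countable union of such sets is meager. Since $s\le\operatorname{reg}_\infty\le\operatorname{reg}_2$, the last assertion follows. $\square$

## 6. Conclusion

Beckmann's transport map typically recovers part of the derivative that its velocity field loses. In the interior it recovers exactly $1/2$ in the Sobolev scale, and exactly $1/(s+2)$ in the Hölder scale when $d\ge k+2$. Approximation theorems such as [2] can thus be applied to the map on interior cubes with a larger exponent than the velocity field provides.

We have not determined the Hölder gain for $d\le k+1$, where it lies between $1/(s+2)$ and $1/(d+1)$. Nor have we decided whether $\Phi$ belongs to the endpoint spaces. Our proofs also use that the flux of the linear interpolation path is constant in time. For other paths, such as the Fisher–Rao path considered in [12], the flux lines move, and it would be interesting to know whether this motion changes the exponents.
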